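\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vecspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\capa}{cap}
\newcommand{\proofpart}[2]{\par\smallskip\noindent\textit{\textbf{Part #1:} (#2)}\par\noindent}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{When is there a Banach Space for a Nonlinear Model?\\
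Manifolds, low rank tensors and polynomial maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\Large\bf Abstract}\\
The solutions that a representer theorem provides for regularised interpolation are minimal norm interpolants, so prior knowledge has to be built into the Banach space. We ask which nonlinear models can be built in. To a subset of the unit sphere of $\R^N$ with $d$-dimensional tangent spaces we attach a capacity. We prove that there is a norm for which minimal norm interpolation recovers any fixed element of the set exactly, with high probability, from $O(d+\log\text{capacity})$ Gaussian measurements, whatever the value of $N$. For a closed $C^2$ submanifold of the sphere, the logarithm of the covering number at half the reach can replace that of the capacity. For every $n\times\dots\times n$ tensor of order $k$ and multilinear ranks at most $r$, one norm needs $O(k(nr+r^k)\log(kr))$ measurements. For the image of any polynomial map of degree $D$ in $p$ parameters, $O(p\log(2pD/\eta))$ measurements suffice outside a parameter set of Gaussian measure at most $\eta$, regardless of the coefficients. In contrast there is a curve, of class $C^{1,\alpha}$ for all $\alpha<1$, on which every norm needs $N$ measurements at almost every point. We prove that the norms exist and make no claim about the cost of computing them.

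\medskip
\noindent{\bf Keywords:} representer theorem, minimal norm interpolation, duality mapping, manifold models, tensor recovery, Gaussian Minkowski problem

\section{Introduction}
Suppose that an unknown vector is observed through finitely many linear functionals $L_i$. A standard way of estimating it from the observed values $y_i$ is \textit{regularised interpolation},
\begin{equation}\label{eq:interpolation}
\min\{\Omega(f) : f\in\B,\ L_i(f)=y_i \text{ for } i=1,\dots,m\},
\end{equation}
where $\B$ is a Banach space and the \textit{regulariser} $\Omega$ is meant to express what is known about the vector in advance.

The regularisers for which \eqref{eq:interpolation} has a representer theorem were studied by Argyriou, Micchelli and Pontil~\cite{AMP} in Hilbert spaces and by Schlegel~\cite{Sch} in reflexive Banach spaces. Schlegel showed that the solutions given by the representer theorem are always minimal norm interpolants. Apart from a choice within one face of the ball, they are thus decided by $\B$ and not by $\Omega$. He took this as a reason to learn in a wide variety of Banach spaces. It raises the question of \textit{how much prior knowledge a Banach space can hold}.

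Prior knowledge is often nonlinear. The vector may lie on a manifold, be a tensor of low rank, or be produced by a network with few weights. Such a model typically identifies its elements from about as many measurements as it has parameters, if one searches the model itself. Is there a space in which minimal norm interpolation does nearly as well?

For sparse vectors and low rank matrices the $l^1$ norm and the nuclear norm achieve this. Chandrasekaran, Recht, Parrilo and Willsky~\cite{CRPW} proposed atomic norms as a general recipe and related the number of measurements to the size of normal cones. For unions of subspaces Rao, Recht and Nowak~\cite{RRN} obtained bounds which depend on the angles between the subspaces. Traonmilin, Gribonval and Vaiter~\cite{TGV} and Leong, O'Reilly, Soh and Chandrasekaran~\cite{LOSC} ask for the best regulariser for a given model or distribution. For several curved models the natural norms are known to be far from optimal. This was shown by Oymak, Jalali, Fazel, Eldar and Hassibi~\cite{OJFEH} for matrices that are both sparse and of low rank, and by Mu, Huang, Wright and Goldfarb~\cite{MHWG} for tensors. For general manifolds the recovery guarantees we know of rest on random embeddings and a nonconvex search (Baraniuk and Wakin~\cite{BW}, Eftekhari and Wakin~\cite{EW}).

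In this paper we show that a suitable space exists for large classes of curved models. We work in $\R^N$ with independent Gaussian functionals. Recovery is exact and holds with high probability for each fixed vector. The norm is chosen before the functionals are drawn and does not depend on their number. Up to absolute constants, the following numbers of measurements suffice.
\begin{itemize}
\item $d+\log K$ for every point of a closed $d$-dimensional $C^2$ submanifold of the unit sphere, where $K$ is its covering number at half its reach. This is the order of the nonconvex bound in~\cite{EW}.
\item $k(nr+r^k)\log(kr)$ for every tensor in $(\R^n)^{\otimes k}$ with multilinear ranks at most $r$. For fixed $k$ this is the number of parameters up to the factor $\log(2r)$. The convex method of~\cite{MHWG} uses $r^{\lfloor k/2\rfloor}n^{\lceil k/2\rceil}$ measurements.
\item $p\log(2pD/\eta)$ for $\varphi(x)$, where $\varphi$ is any polynomial map of degree $D$ on $\R^p$ and $x$ avoids a set of Gaussian measure at most $\eta$. No condition number appears.
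\end{itemize}
All three bounds come from one theorem, which reduces the problem to a packing quantity that we call the capacity of the model. We also show that low dimension is not enough. There is a curve of class $C^{1,\alpha}$ for every $\alpha<1$ for which every norm fails with fewer than $N$ measurements.

Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:existence} proves the general theorem and applies it to manifolds and polynomial maps. Section~\ref{sec:consequences} states the consequences for learning and constructs the curve. Section~\ref{sec:examples} treats tensors, matrices and networks. Two lemmas on polynomial maps are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball and $P_T$ for the orthogonal projection onto a subspace $T$. The volume of the unit ball of $\R^d$ is $\omega_d$. The standard Gaussian measure on $\R^N$ is $\gamma$, that on a subspace $T$ is $\gamma_T$, and $g$ is a random vector with law $\gamma$. The letter $C$ in a bound denotes an absolute constant. Our spaces are of the form $\B=(\R^N,\norm{\cdot})$, and we identify functionals with vectors by the Euclidean inner product.

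\subsection{Regularised Interpolation}
Let $J$ be the duality mapping of $\B$. Following~\cite{Sch}, a solution $f$ of \eqref{eq:interpolation} is a \textit{representer theorem solution} if
\begin{equation}\label{eq:representer}
J(f)\cap\vecspan\{L_1,\dots,L_m\}\neq\emptyset,
\end{equation}
and $\Omega$ is \textit{admissible} if such a solution exists for all consistent data.

\begin{proposition}[Micchelli and Pontil~\cite{MP}, Schlegel~\cite{Sch}]\label{prop:schlegel}
An interpolant has minimal norm if and only if it satisfies \eqref{eq:representer}. In particular, if the minimal norm interpolant is unique, it is the only representer theorem solution for every admissible regulariser.
\end{proposition}

\subsection{Duality mappings}
For $f\ne0$ the subdifferential of the norm is $\partial\norm{f}=J(f)/\norm{f}$. It is the face of the dual ball exposed by $f$. By \eqref{eq:representer}, a vector can be recovered from few random functionals only if this face is large. We measure its size by
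$$\delta(f)=\E\dist(g,\partial\norm{f})^2 .$$
Clearly $\delta(tf)=\delta(f)$ for $t\neq0$. The following facts are standard.

\begin{proposition}\label{prop:delta}
Fix $f\in\R^N$.
\begin{enumerate}[(a)]
\item Let $L=(L_1,\dots,L_m)$ consist of independent standard Gaussian functionals and let $t>0$. With probability at least $1-e^{-t^2/2}$,
$$|Lh|\ge\big(\sqrt{m-1}-\sqrt{\delta(f)}-t\big)|h|\quad\text{whenever }\norm{f+h}\le\norm{f}.$$
\item Let $y=f_*+\sigma g$ with $f_*\in\R^N$ and $\sigma>0$, and let $\hat f$ minimise $\frac12|y-\cdot|^2+\sigma\norm{\cdot}$. Then $\E|\hat f-f_*|^2\le|f-f_*|^2+\sigma^2\delta(f)$.
\end{enumerate}
\end{proposition}

Part (a) is Gordon's theorem in the form given in \cite{CRPW,Tro}. Indeed every $z\in\partial\norm{f}$ is nonpositive on the cone generated by these $h$, so the unit vectors of that cone have Gaussian width at most $\sqrt{\delta(f)}$. For (b), monotonicity of the subdifferential gives $\ip{y-\hat f-\sigma z}{\hat f-f}\ge0$, which implies $|\hat f-f_*|^2\le|f-f_*|^2+\sigma^2|g-z|^2$.

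We will need to vary the norm, and then write $\delta_\nu$ for the function belonging to a norm $\nu$. The support function of $\partial\nu(f)$ is $h\mapsto\inf_{t>0}(\nu(tf+h)-\nu(tf))$. Hence
\begin{equation}\label{eq:variational}
\delta_\nu(f)=\E\sup_{h\in\R^N,\ t>0}\big\{2\ip{g}{h}-2\nu(tf+h)+2\nu(tf)-|h|^2\big\}.
\end{equation}
So $\delta_\nu(f)$ is convex in $\nu$. By Fatou's lemma it is lower semicontinuous in $f$, and also in $\nu$ under pointwise convergence.

Finally, Talagrand's transportation inequality~\cite{Tal}, applied to $\gamma$ conditioned on a Borel set $S$ of positive measure, gives in every dimension
\begin{equation}\label{eq:talagrand}
\E\dist(g,S)^2\le2\log\frac1{\gamma(S)}.
\end{equation}

\section{Existence of the Space}\label{sec:existence}
We want a norm whose dual ball has a large face at every point of a given set. These faces compete for room, because the duality mapping is monotone. The next definition measures how much room there is in the tangential directions.

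\begin{definition}[Model and capacity]\label{def:capacity}
A \textit{model of dimension} $d\ge1$ is a nonempty set $\Sigma\subset\R^N$ together with a $d$-dimensional subspace $T_f$ for each $f\in\Sigma$. A family of sets $C_f\subset\R^N$, indexed by finitely many points of $\Sigma$, is \textit{monotone} if
$$\ip{z-z'}{f-f'}\ge0\quad\text{for all } z\in C_f,\ z'\in C_{f'}.$$
The \textit{capacity} of the model is
$$\capa(\Sigma)=\sup\ \frac1{\omega_d}\sum_f\vol_d(P_{T_f}C_f),$$
where the supremum is over all monotone families of compact convex subsets of $B$.
\end{definition}

The capacity is at least $1$, with equality for a single point. It is unchanged by dilating $\Sigma$ and does not increase on passing to a subset. It is subadditive for unions of models of equal dimension, if each point takes its subspace from one of the models that contain it.

The construction rests on two lemmas. The first produces a norm for which finitely many given faces each have a prescribed share of Gaussian measure. It is a version of the variational method for the Gaussian Minkowski problem of Huang, Xi and Zhao~\cite{HXZ}, a method that goes back to Minkowski and Alexandrov.

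\begin{lemma}\label{lma:minkowski}
Let $(f_a)_{a\in A}$ be a finite family of unit vectors spanning $\R^N$, and let $\mu_a>0$ with $\sum\mu_a=1$. There is a norm $\norm{\cdot}\ge\frac18|\cdot|$ such that the sets $C_a=\partial\norm{f_a}+[0,\infty)f_a$ satisfy
$$\gamma(C_a)\ge\frac{\mu_a}{36(1+\norm{f_a})}.$$
\end{lemma}

\begin{proof}
For $h\in(0,\infty)^A$ put $S(h)=\{z:|\ip{z}{f_a}|\le h_a\text{ for all }a\}$. The function
$$\frac12\sum_a\mu_ah_a-\log\gamma(S(h))$$
is continuous and tends to infinity if some $h_a$ tends to $0$ or $\infty$. Let $h$ be a minimiser and $S=S(h)$. We take the norm with dual ball $S$, that is $\norm{f}=\max_{z\in S}\ip{z}{f}$.

\proofpart{1}{The dual ball has measure at least $1/9$}
Let $\ell=-\log\gamma(S)>0$ and $t=2\sqrt\ell$. By \eqref{eq:talagrand} and Markov's inequality, $\gamma(S+tB)\ge\frac12$. Adding $t$ to every $h_a$ gives a set containing $S+tB$, so minimality implies $\ell\le\sqrt\ell+\log2$. Hence $\ell<2.17<\log9$. For a unit vector $u$ the set $S$ lies in a slab of measure at most $2\norm{u}/\sqrt{2\pi}$, which gives $\norm{u}\ge\frac18$.

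\proofpart{2}{Each face has its share}
Fix $a$. Let $\psi$ be the standard normal density and let $G(s)$ be the Gaussian measure in $f_a^\perp$ of $\{w\perp f_a: sf_a+w\in S\}$. Since $S$ is closed, $G$ is upper semicontinuous. Lowering $h_a$ by a small $t>0$ and using minimality and the symmetry of $S$, we find
$$2\int_{h_a-t}^{h_a}\psi(s)G(s)\dd s\ge(1-e^{-\mu_at/2})\gamma(S).$$
Divide by $t$ and let $t\to0$ to obtain $\psi(h_a)G(h_a)\ge\mu_a/36$. In particular the slice of $S$ at height $h_a$ is not empty. So $\norm{f_a}=h_a$ and this slice is $\partial\norm{f_a}$. The claim follows from $\gamma(C_a)=G(h_a)\int_{h_a}^\infty\psi$ and the elementary bound $\int_s^\infty\psi\ge\psi(s)/(1+s)$ for $s\ge0$.
\end{proof}

A lower bound on the measure of a normal cone was used in~\cite{CRPW} to treat vertex-transitive polytopes. On its own this idea cannot reach a continuum, because the shares $\mu_a$ tend to $0$ as more points are taken from the model. The second lemma overcomes this. It shows that on a model of finite capacity the sets lose measure mainly by becoming thin in the $d$ tangential directions, and this costs little in distance to $g$.

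\begin{lemma}\label{lma:exponential}
Let $\Sigma$ be a model of dimension $d$ and $(C_f)$ a monotone family of nonempty closed convex sets. Then
$$\sum_f\gamma(C_f)\exp\Big(\tfrac14\,\E\dist(g,C_f)^2\Big)\le e^{5d/8}\capa(\Sigma).$$
\end{lemma}

\begin{proof}
For $t\in T_f$ let $C_f^t=\{w\in T_f^\perp:t+w\in C_f\}$ and
$$\beta_f(t)=|t|^2-2\log\gamma_{T_f^\perp}(C_f^t)\in[0,\infty].$$
By Fubini's theorem $\gamma(C_f)=(2\pi)^{-d/2}\int_{T_f}e^{-\beta_f/2}$. Bounding the distance to $C_f$ by the distance to $t+C_f^t$ and applying \eqref{eq:talagrand} in $T_f^\perp$, we get $\E\dist(g,C_f)^2\le d+\beta_f(t)$ for every $t$. So the sum in the lemma is at most
\begin{equation}\label{eq:beta}
e^{d/4}(2\pi)^{-d/2}\sum_f\int_{T_f}e^{-\beta_f(t)/4}\dd t .
\end{equation}

A convex set at distance $\rho$ from the origin has Gaussian measure at most $e^{-\rho^2/2}$. Hence if $\beta_f(t)\le s$ there is $w\in C_f^t$ with $|t+w|^2\le s$. In other words
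$$\{\beta_f\le s\}\subset P_{T_f}(C_f\cap\sqrt sB).$$
The sets $(s^{-1/2}C_f)\cap B$ form a monotone family, so for all $s>0$
$$\sum_f\vol_d\{\beta_f\le s\}\le\capa(\Sigma)\,\omega_ds^{d/2}.$$
Integrating against $\frac14e^{-s/4}\dd s$ bounds the sum of integrals in \eqref{eq:beta} by
$$\capa(\Sigma)\int_{\R^d}e^{-|t|^2/4}\dd t=\capa(\Sigma)(4\pi)^{d/2}.$$
It remains to note that $\sqrt2\,e^{1/4}<e^{5/8}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Sigma_j$ be finitely or countably many models in the unit sphere of $\R^N$, of dimensions $d_j$ and finite capacities. Let $\pi_j>0$ with $\sum\pi_j\le1$. Then there is a norm on $\R^N$ such that for every $j$ and every $f\in\Sigma_j$
$$\delta(f)\le5d_j+8\log\frac{\capa(\Sigma_j)}{\pi_j}+41 .$$
\end{theorem}

\begin{proof}
Halve the weights, and add the basis vectors $e_1,\dots,e_N$ as one-point models of dimension $1$ and weight $1/(2N)$. With the new weights put
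$$\kappa_j=5d_j+8\log(82\capa(\Sigma_j)/\pi_j).$$
As $8\log164<41$, it suffices to find a norm with $\delta\le\kappa_j$ on $\Sigma_j$ for all $j$. Let $\mathcal N$ be the convex set of norms $\nu\ge\frac18|\cdot|$. Let $A$ be a finite set of pairs $a=(j,f)$ with $f\in\Sigma_j$ which includes the $N$ added points, and write $f_a=f$ and $\kappa_a=\kappa_j$.

\proofpart{1}{The bound on average}
Let $\mu$ be a strictly positive probability vector on $A$. Take the norm and the sets $C_a$ from Lemma~\ref{lma:minkowski}, and write $\delta_a=\delta(f_a)$ and $h_a=\norm{f_a}$. The face $\partial\norm{f_a}$ lies in the hyperplane $\ip{z}{f_a}=h_a$. Therefore $\delta_a\ge1+h_a^2$ and
$$\delta_a-\E\dist(g,C_a)^2=\E(\ip{g}{f_a}-h_a)_+^2\le\tfrac12 .$$
Since $1+h_a\le\sqrt{2\delta_a}\le2e^{\delta_a/8}$ and $72e^{1/8}<82$, Lemma~\ref{lma:minkowski} gives
$$\gamma(C_a)\exp\Big(\tfrac14\,\E\dist(g,C_a)^2\Big)\ge\frac{\mu_a}{82}\,e^{\delta_a/8}.$$
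The sets $C_a$ belonging to one model form a monotone family. This is because the subdifferential is monotone and, for unit vectors $f,f'$ and $s,s'\ge0$,
$$\ip{sf-s'f'}{f-f'}=(s+s')(1-\ip{f}{f'})\ge0.$$
Applying Lemma~\ref{lma:exponential} to each model and summing, we obtain
$$\sum_a\mu_ae^{(\delta_a-\kappa_a)/8}\le\sum_j\pi_j\le1 .$$
By Jensen's inequality $\sum_a\mu_a(\delta_a-\kappa_a)\le0$.

\proofpart{2}{The bound at finitely many points}
By \eqref{eq:variational} the set
$$X=\{x\in\R^A:\text{some }\nu\in\mathcal N\text{ has }\delta_\nu(f_a)-\kappa_a\le x_a\text{ for all }a\}$$
is convex. Let $\varepsilon>0$ and suppose that $X$ misses $\{x:\max_ax_a<\varepsilon\}$. By separation there is a probability vector $\mu$ with $\ip{\mu}{x}\ge\varepsilon$ on $X$. The coordinates of $X$ are bounded below. So after mixing $\mu$ with a small multiple of the uniform vector, $\mu$ is strictly positive and $\ip{\mu}{x}>0$ on $X$. This contradicts Part 1. Hence
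$$\mathcal N_{A,\varepsilon}=\{\nu\in\mathcal N:\delta_\nu(f_a)\le\kappa_a+\varepsilon\text{ for all }a\in A\}\neq\emptyset .$$

\proofpart{3}{The bound everywhere}
Since $\nu(e_i)^2\le\delta_\nu(e_i)$, the norms in $\mathcal N_{A,\varepsilon}$ are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and lower semicontinuity, $\mathcal N_{A,\varepsilon}$ is compact for uniform convergence on $B$. As $A$ and $\varepsilon$ vary these sets have the finite intersection property. Any norm in their intersection has the required property.
\end{proof}

It remains to bound capacities. Both of our bounds adapt Alexandrov's observation that the subdifferentials of a convex function at different points overlap only in null sets. We use it in the following form. If $x\ne x'$ and $\ip{v-v'}{x-x'}\ge0$ for all $v\in Y$ and $v'\in Y'$, then a hyperplane separates $Y$ from $Y'$. We will modify a monotone family until this applies inside one fixed $d$-dimensional space.

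\subsection{Controlled curvature and manifolds}
The first bound applies if a monotone vector field controls how far the model leaves its tangent spaces. The curvature itself may be unbounded, which is important for tensors.

\begin{lemma}\label{lma:sheet}
Let $\Sigma$ be a model of dimension $d$, and suppose there are vectors $u_f$ such that for all $f,f'\in\Sigma$
\begin{equation}\label{eq:control}
\dist(f-f',T_f)+\dist(f-f',T_{f'})\le\ip{u_f-u_{f'}}{f-f'} .
\end{equation}
If for some $f_0\in\Sigma$ we have $\norm{P_{T_f}-P_{T_{f_0}}}_{\mathrm{op}}\le\frac12$ and $|u_f-u_{f_0}|\le\frac12$ for all $f\in\Sigma$, then $\capa(\Sigma)\le3^d$.
\end{lemma}

\begin{proof}
We may assume $u_{f_0}=0$. Put $V=T_{f_0}$. For $v\in V$ we have $|v-P_{T_f}v|\le\frac12|v|$, so $|P_{T_f}v|\ge\frac{\sqrt3}2|v|$ and $P_{T_f}$ maps $V$ bijectively onto $T_f$.

Let $(C_f)$ be as in Definition~\ref{def:capacity}. For $z\in C_f$ put $w=z+3u_f$, so that $|w|\le\frac52$. Let $v\in V$ be the vector with $P_{T_f}v=P_{T_f}w$. Then $v-w\perp T_f$ and
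$$|v|\le\tfrac2{\sqrt3}|w|<3,\qquad|v-w|\le\tfrac1{\sqrt3}|P_{T_f}w|+|P_{T_f^\perp}w|\le\tfrac2{\sqrt3}|w|<3 .$$
Let $Y_f\subset V\cap3B$ be the set of all these $v$. Its projection to $T_f$ is a translate of $P_{T_f}C_f$, so $\vol_d(Y_f)\ge\vol_d(P_{T_f}C_f)$. For $v\in Y_f$ and $v'\in Y_{f'}$ with $f\neq f'$, monotonicity and \eqref{eq:control} give
\begin{align*}
\ip{v-v'}{P_V(f-f')}\ge{}&\ip{z-z'}{f-f'}+3\ip{u_f-u_{f'}}{f-f'}\\
&-3\dist(f-f',T_f)-3\dist(f-f',T_{f'})\ \ge\ 0 .
\end{align*}
Moreover $P_V(f-f')\ne0$. Otherwise the left side of \eqref{eq:control} would be at least $\sqrt3|f-f'|$, while the right side is at most $|f-f'|$. So the sets $Y_f$ overlap only in null sets, and their volumes add up to at most $3^d\omega_d$.
\end{proof}

The \textit{reach} of a compact set is the largest $\tau$ such that every point at distance less than $\tau$ from the set has a unique nearest point in it.

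\begin{theorem}\label{thm:manifold}
Let $M$ be a compact $C^2$ submanifold without boundary of the unit sphere, of dimension $d\ge1$ and of reach $\tau$ in $\R^N$. Suppose that $K$ balls of radius $\tau/2$ with centres in $M$ cover $M$. Then there is a norm on $\R^N$ with
$$\delta(f)\le14d+8\log K+41\quad\text{for all }f\in M .$$
\end{theorem}

\begin{proof}
Let $T_f$ be the tangent space. By Federer~\cite[Theorem 4.18]{Fed},
$$\dist(f'-f,T_f)\le\frac{|f'-f|^2}{2\tau}\quad\text{for all }f,f'\in M.$$
Thus \eqref{eq:control} holds with $u_f=f/\tau$. By Boissonnat, Lieutier and Wintraecken~\cite{BLW}, the largest angle $\vartheta$ between $T_f$ and $T_{f'}$ satisfies $\sin(\vartheta/2)\le|f-f'|/(2\tau)$. Hence $\norm{P_{T_f}-P_{T_{f'}}}_{\mathrm{op}}=\sin\vartheta\le|f-f'|/\tau$. Lemma~\ref{lma:sheet} now applies to the part of $M$ in each ball, so $\capa(M)\le3^dK$. Apply Theorem~\ref{thm:main}.
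\end{proof}

The volume estimate in \cite[Lemma 5.3]{NSW} allows $K\le5^d\vol_d(M)/(\omega_d\tau^d)$. The resulting bound has the same order as the number of measurements with which \cite{EW} embeds $M$ with constant distortion.

\subsection{Polynomial maps}
The image of a polynomial map may be singular, and its reach cannot be bounded in terms of the degree. It may for instance be an arbitrarily thin tube around a curve. The parametrisation may also be redundant. We show that none of this matters at typical parameters.

Let $\Phi\colon\R^q\to\R^N$ be a polynomial map of degree at most $E$, where $q\ge2$, and let $d\ge1$ be the maximal rank of its derivative $\Phi'$. We extend $\Phi$ to $\CC^q$. Put $G_0=\Phi$, and for $1\le j\le d$ let $G_j=\bigwedge^j\Phi'$ be the matrix of $j\times j$ minors. We write $|G_j|$ for the Euclidean norm if $j=0$ and for the operator norm otherwise. A point $X_0\in\R^q$ is \textit{$r$-regular} if for $0\le j\le d$
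$$G_j(X_0)\ne0\quad\text{and}\quad|G_j(X_0+w)|\le e\,|G_j(X_0)|\ \text{ for all }w\in\CC^q,\ |w|\le r .$$
In that case the Schwarz lemma gives
\begin{equation}\label{eq:schwarz}
|G_j(X_0+w)-G_j(X_0)|\le\frac{4|w|}{r}\,|G_j(X_0)|\quad\text{for }|w|\le r .
\end{equation}
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lma:regular}
A standard Gaussian point of $\R^q$ is $r$-regular with probability at least $1-4q^3E\sqrt r$.
\end{lemma}

\begin{lemma}\label{lma:chart}
Let $X_0$ be $r$-regular. The image under $\Phi$ of the real ball of radius $2^{-10}q^{-3}r$ around $X_0$ can be made a model of dimension $d$ and capacity at most $(32q^2)^q$.
\end{lemma}

\begin{theorem}\label{thm:polynomial}
Let $\varphi\colon\R^p\to\R^N$ be a nonzero polynomial map of degree at most $D$, where $p,D\ge1$. There is a norm on $\R^N$ such that for every $\eta\in(0,1)$
$$\delta(\varphi(x))\le Cp\log\frac{2pD}{\eta}$$
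for all $x$ outside a set of standard Gaussian measure at most $\eta$.
\end{theorem}

\begin{proof}
Put $q=p+1$, $E=D+1$ and $\Phi(X)=t\varphi(x)$ for $X=(t,x)$. For an integer $l\ge1$ define $r,R,r',\rho$ by
$$4q^3E\sqrt r=2^{-l-1},\qquad R^2=2^{l+1}q,\qquad r'=2^{-10}q^{-3}r,\qquad\rho=\frac{rr'}{9R}.$$
Let $\mathcal G_l$ be the set of $r$-regular points with $|X|\le R$. By Lemma~\ref{lma:regular} and Markov's inequality it has Gaussian measure at least $1-2^{-l}$. It contains a $\rho$-net with at most $(3R/\rho)^q$ points.

Let $X=(t,x)\in\mathcal G_l$ be within $\rho$ of the net point $X_0$, and put $\lambda=|\Phi(X_0)|/|\Phi(X)|$. By \eqref{eq:schwarz} we have $|\lambda-1|\le8\rho/r$. So $X'=(\lambda t,x)$ satisfies $|X'-X_0|\le\rho+8R\rho/r\le r'$, and
$$\frac{\Phi(X)}{|\Phi(X)|}=\frac{\Phi(X')}{|\Phi(X_0)|}.$$
Thus $\Sigma_l=\{\Phi(X)/|\Phi(X)|:X\in\mathcal G_l\}$ is covered by at most $(3R/\rho)^q$ dilates of models from Lemma~\ref{lma:chart}. It is therefore a model of dimension $d\le q$ with
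$$\log\capa(\Sigma_l)\le q\log(96q^2R/\rho)\le Cq(\log(qE)+l).$$
Apply Theorem~\ref{thm:main} with $\pi_l=2^{-l}$. For $X\in\mathcal G_l$ the vector $\varphi(x)$ is a nonzero multiple of a point of $\Sigma_l$. Choosing $l=\lceil\log_2(1/\eta)\rceil$ gives the claim.
\end{proof}

The class of maps in the theorem is closed under affine changes of the parameters. So $x$ may equally be drawn from any Gaussian distribution, with a norm depending on that distribution.

\section{Consequences and Optimality}\label{sec:consequences}
\subsection{The model is encoded in the space}
Propositions~\ref{prop:schlegel} and~\ref{prop:delta} turn each of our bounds on $\delta$ into the following statement about learning.

\begin{corollary}\label{cor:learning}
Let $\B$ carry one of the norms constructed in this paper, let $f$ be an element of the model, and let $\kappa$ be the corresponding bound on $\delta(f)$. Let $L_1,\dots,L_m$ be independent standard Gaussian functionals, let $t>0$, and suppose that
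$$c=\sqrt{m-1}-\sqrt\kappa-t>0 .$$
Then the following hold with probability at least $1-e^{-t^2/2}$.
\begin{enumerate}[(a)]
\item The vector $f$ is the unique minimal norm interpolant of the data $y=Lf$. It is the unique representer theorem solution of \eqref{eq:interpolation} for every admissible regulariser.
\item If $|y-Lf|\le\varepsilon$, then every $\hat f$ of minimal norm subject to $|y-L\hat f|\le\varepsilon$ satisfies $|\hat f-f|\le2\varepsilon/c$.
\end{enumerate}
Moreover the Tikhonov estimator of Proposition~\ref{prop:delta}(b) satisfies
$$\E|\hat f-f_*|^2\le|f-f_*|^2+\sigma^2\kappa\quad\text{for all }f_*\in\R^N,\ \sigma>0.$$
\end{corollary}

One space serves for all sample sizes and all noise levels. No factor $\log(1/\sigma)$ appears, as it would if the model were replaced by a finite net.

Neither the dimension nor the logarithm of the capacity can be omitted from Theorem~\ref{thm:main}. The unit sphere of a $d$-dimensional subspace $V$, with $T_f=V$, has capacity $1$. For any norm, $\delta(f)\ge d$ wherever the restriction of the norm to $V$ is differentiable.

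For the second term, the set $\{\pm N^{-1/2}\}^N$ is a model of dimension $1$ and capacity at most $2^N$, with arbitrary lines $T_f$. Let $f,f'$ differ only in coordinate $i$, with $f_i>0$. Let $z,z'$ be the points of their subdifferentials nearest to independent Gaussian vectors $g,g'$. Monotonicity gives $z_i\ge z_i'$, so
$$1=\E(g_i'-g_i)_+^2\le2\,\E(g_i-z_i)^2+2\,\E(g_i'-z_i')^2 .$$
Summing over all such pairs shows that for every norm the average of $\delta$ over this model is at least $N/4$.

\subsection{H\"older continuous tangents are not enough}
The singular sets of convex functions have a second order structure, by theorems of Zaj\'{\i}\v{c}ek~\cite{Zaj} and Alberti~\cite{Alb}. This suggests that the curvature assumption of Theorem~\ref{thm:manifold} is essential. We confirm this by a direct argument.

\begin{theorem}\label{thm:rough}
For every $N\ge3$ the unit sphere of $\R^N$ contains an embedded closed curve, of class $C^{1,\alpha}$ for all $\alpha<1$, with the following property. For every norm on $\R^N$, almost every point $f$ of the curve and every $m<N$, the probability that $f$ is a minimal norm interpolant of its own $m$ Gaussian measurements is zero.
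\end{theorem}

\begin{proof}
Let $\lambda_k=2^{k^2}$ and $a_k=\varepsilon\,k!\,\lambda_k^{-2}$. Let $(b_k)$ be a sequence of standard basis vectors in which each occurs infinitely often, and put
$$\theta(t)=e_1\cos t+e_2\sin t+\sum_{k\ge1}a_k\cos(\lambda_kt)\,b_k .$$
Since $\sum a_k\lambda_k^{1+\alpha}<\infty$, the map $\theta$ is $C^{1,\alpha}$ for all $\alpha<1$. For small $\varepsilon>0$ the curve $\theta/|\theta|$ is $C^1$-close to a great circle and so is embedded.

Let $h=\pi/\lambda_k$. The terms of index greater than $k$ have period $h$, and $\sum_{l<k}l!=o(k!)$. Hence, uniformly in $t$,
$$\theta(t+h)+\theta(t-h)-2\theta(t)=-4a_k\big(\cos(\lambda_kt)\,b_k+o(1)\big).$$
Let $\nu$ be any norm. Its directional derivatives $\nu'(f;\cdot)$ are sublinear and uniformly Lipschitz. By periodicity and convexity,
\begin{align*}
0&=\frac1{4a_k}\int_0^{2\pi}\big[\nu(\theta(t+h))+\nu(\theta(t-h))-2\nu(\theta(t))\big]\dd t\\
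&\ge\int_0^{2\pi}\nu'\big(\theta(t);-\cos(\lambda_kt)\,b_k\big)\dd t-o(1).
\end{align*}
The positive and negative parts of $\cos(\lambda_kt)$ both converge weak* in $L^\infty$ to $1/\pi$. Letting $k\to\infty$ along the indices with $b_k=e_i$ therefore gives
$$\int_0^{2\pi}\big[\nu'(\theta(t);e_i)+\nu'(\theta(t);-e_i)\big]\dd t\le0 .$$
The integrand is nonnegative, so it vanishes almost everywhere. Thus for almost every $t$ all partial derivatives of the convex function $\nu$ exist at $\theta(t)$, and $\nu$ is differentiable there. For $f=\theta(t)/|\theta(t)|$ the set $J(f)$ is then a single nonzero vector. It lies in the span of $m<N$ Gaussian functionals with probability zero, and Proposition~\ref{prop:schlegel} completes the proof.
\end{proof}

The cone over this curve is a $C^1$ image of the plane. A covering argument shows that three Gaussian measurements almost surely distinguish a given point from all other points of the cone. So a nonconvex search needs three measurements where every Banach space needs $N$.

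\section{Examples}\label{sec:examples}
We begin with tensors $f\in(\R^n)^{\otimes k}$, $k\ge2$. The $i$-th unfolding of $f$ is the $n\times n^{k-1}$ matrix whose rows are indexed by the $i$-th factor. The ranks $r_1,\dots,r_k$ of the unfoldings are the \textit{multilinear ranks} of $f$.

If these ranks are at most $r$, a nonconvex search succeeds with $O(r^k+knr)$ measurements, while the sum of the nuclear norms of the unfoldings can need of the order of $rn^{k-1}$ \cite{MHWG}. For $k=3$ the analysis of the tensor nuclear norm in~\cite{RYC} leads to the order $r^2n$. We use the sum of nuclear norms only to supply the field $u_f$ of Lemma~\ref{lma:sheet}. The resulting bound holds at every tensor, however small its nonzero singular values are.

\begin{theorem}\label{thm:tensor}
There is a norm on $(\R^n)^{\otimes k}$ such that, for every $r\ge1$ and every nonzero tensor $f$ with multilinear ranks at most $r$,
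$$\delta(f)\le Ck(nr+r^k)\log(kr).$$
\end{theorem}

\begin{proof}
Let $\Sigma$ be the set of unit tensors with multilinear ranks exactly $r_1,\dots,r_k$, assumed nonempty, and put $r=\max r_i$. For $f\in\Sigma$ let $U_i$ and $W_i$ be the column and row spaces of the $i$-th unfolding. Note that $W_i\subset\bigotimes_{l\ne i}U_l$. Let $E_i$ be the partial isometry in the polar decomposition of the $i$-th unfolding. Identifying unfoldings with tensors, define
$$T_f=\bigotimes_lU_l\ \oplus\ \bigoplus_i\,(U_i^\perp\otimes W_i),\qquad u_f=\sum_iE_i .$$
The dimension of $T_f$ is $d=\prod r_i+\sum r_i(n-r_i)\le r^k+knr$.

\proofpart{1}{The field controls the curvature}
Let $Q_i$ be the orthogonal projection onto $U_i^\perp\otimes W_i^\perp$, and use primes for the objects belonging to $f'\in\Sigma$. For $Z$ in the range of $Q_i$ with $|Z|\le1$, the matrix $E_i+Z$ has operator norm at most $1$. So $\ip{E_i+Z}{f'}$ is at most the nuclear norm of the $i$-th unfolding of $f'$, which is $\ip{E_i'}{f'}$. Maximising over $Z$ and using $Q_if=0$ gives
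$$|Q_i(f-f')|\le\ip{E_i'-E_i}{f'}.$$
Adding the inequality with $f$ and $f'$ exchanged, we get
$$|Q_i(f-f')|+|Q_i'(f-f')|\le\ip{E_i-E_i'}{f-f'} .$$

For $I\subset\{1,\dots,k\}$ let $H_I$ be the tensor product of the $U_i^\perp$ with $i\in I$ and the $U_l$ with $l\notin I$. Then $T_f^\perp$ is the orthogonal sum of the $H_I$ with $|I|\ge2$ and the spaces $H_{\{i\}}\ominus(U_i^\perp\otimes W_i)$. Each summand lies in the range of some $Q_i$. Hence $\dist(h,T_f)\le\sum_i|Q_ih|$ for all $h$, and \eqref{eq:control} follows.

\proofpart{2}{Counting the pieces}
For each $f$ choose $n\times r_i$ matrices $A_i$ whose columns are orthonormal bases of $U_i$. We can then write
\begin{gather*}
E_i=A_iB_i^\top\Big(\bigotimes_{l\ne i}A_l\Big)^{\!\top},\\
P_{T_f}=\bigotimes_lA_lA_l^\top+\sum_i(\mathrm{Id}-A_iA_i^\top)\otimes E_i^\top E_i ,
\end{gather*}
where $B_i$ has orthonormal columns and $\prod r_l$ entries. With the maximum of the operator norms, the tuple of all $A_i$ and $B_i$ lies in the unit ball of a normed space of dimension at most $k(nr+r^k)$. For $\varepsilon\le1$ that ball splits into at most $(5/\varepsilon)^{k(nr+r^k)}$ pieces of diameter at most $\varepsilon$.

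Within one piece, $E_i-E_i'$ has operator norm at most $(k+1)\varepsilon$ and rank at most $2r$. Therefore
$$|u_f-u_{f'}|\le k(k+1)\sqrt{2r}\,\varepsilon,\qquad\norm{P_{T_f}-P_{T_{f'}}}_{\mathrm{op}}\le2k(k+3)\varepsilon .$$
For $\varepsilon=1/(10k^2\sqrt r)$ both are at most $\frac12$, and Lemma~\ref{lma:sheet} yields
\begin{equation}\label{eq:tensorcap}
\log\capa(\Sigma)\le d\log3+k(nr+r^k)\log(50k^2\sqrt r).
\end{equation}
Now apply Theorem~\ref{thm:main} to all choices of ranks, with weights $2^{-(r_1+\dots+r_k)}$.
\end{proof}

Next consider $n\times n$ matrices of rank $r$ supported on an $s\times s$ submatrix. Combinations of the $l^1$ norm and the nuclear norm can need of the order of $\min(s^2,nr)$ measurements~\cite{OJFEH}. Better atomic norms were proposed by Richard, Obozinski and Vert~\cite{ROV} and by McRae, Romberg and Davenport~\cite{MRD}, who reach the optimal order for problems of rank one. We obtain a bound for all ranks.

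\begin{corollary}
There is a norm on $\R^{n\times n}$ such that, for all $1\le r\le s\le n$ and every matrix $f$ of rank $r$ supported on an $s\times s$ submatrix,
$$\delta(f)\le C\big(sr\log(2r)+s\log(en/s)\big).$$
\end{corollary}

\begin{proof}
Use \eqref{eq:tensorcap} with $k=2$ inside each $s\times s$ submatrix, and give the resulting model the weight $2^{-r-s}\binom ns^{-2}$ in Theorem~\ref{thm:main}.
\end{proof}

Theorem~\ref{thm:polynomial} covers models for which no useful convex relaxation is at hand. Sums of $r$ elementary tensors in $(\R^n)^{\otimes k}$ form the image of a polynomial map with $p=knr$ and $D=k$. So for every $r$, including $r>n$, there is a norm with $\delta\le Cknr\log(knr/\eta)$ with probability at least $1-\eta$ over Gaussian factors. The theorem applies in the same way to a tensor network on any graph.

It also applies to point evaluations. Take a neural network with $p$ weights, depth $\ell$ and a polynomial activation of degree $a\ge2$. Its values at $N$ arbitrary input points are a polynomial map of the weights, of degree at most $2a^\ell$. Suppose these values are observed with Gaussian noise of variance $\sigma^2$. By Corollary~\ref{cor:learning} there is a norm, depending on the architecture and the input points, for which Tikhonov regularisation has mean squared error
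$$\frac1N\,\E|\hat f-f|^2\le\frac{C\sigma^2p}{N}\Big(\ell\log a+\log\frac{2p}\eta\Big)$$
at those points. This holds for all $\sigma$, and for all weights outside a set of Gaussian measure at most $\eta$.

We do not know whether the exceptional set in Theorem~\ref{thm:polynomial} can be removed in general, as it can for tensors of low multilinear rank. By Theorem~\ref{thm:main} it would suffice to cover the whole normalised image by models of dimension $O(p)$ and total capacity $(2pD)^{O(p)}$.

\appendix
\section{Appendix}
\subsection{Regular points}
The following argument is an averaged form of Cartan's estimate for logarithmic potentials, applied to one variable at a time.

\begin{proof}[Proof of Lemma~\ref{lma:regular}]
Let $u\not\equiv-\infty$ be subharmonic on $\CC$ with $u(z)\le\Lambda\log^+|z|+O(1)$. By the Riesz--Hadamard representation \cite[Chapter 4]{HK},
$$u(z)=c+\int\big(\log|z-a|-\log^+|a|\big)\dd\mu(a)$$
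for a positive measure $\mu$ of mass at most $\Lambda$. If $u(x)>-\infty$, it follows that
$$\sup_{|w|\le r}u(x+w)-u(x)\le\int\log\Big(1+\frac r{|x-a|}\Big)\dd\mu(a)\le\sqrt r\int|x-a|^{-1/2}\dd\mu(a).$$
For a real standard Gaussian $x$ we have $\E|x-a|^{-1/2}\le\E|x|^{-1/2}<2$. So the left side has expectation at most $2\Lambda\sqrt r$.

Each $G_j$ is a nonzero polynomial map of degree at most $\Lambda=qE$. Fix $j$, and for $0\le i\le q$ put
$$u_i(X)=\log\max\{|G_j(X+w)|:|w_1|,\dots,|w_i|\le r,\ w_{i+1}=\dots=w_q=0\},$$
with complex $w$. As a function of the coordinate $X_{i+1}$, the function $u_i$ is subharmonic and has the growth above. For almost all real values of the other coordinates it is not identically $-\infty$. Hence $\E(u_{i+1}-u_i)\le2qE\sqrt r$ at a standard Gaussian point.

Summing over $i$ and using Markov's inequality, we see that $u_q-u_0>1$ has probability at most $2q^2E\sqrt r$. There are at most $2q$ values of $j$, which gives the lemma.
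\end{proof}

\subsection{The capacity of a chart}
We cover the image by a chart with bounded derivatives, in the spirit of Yomdin's parametrisations~\cite{Yom}. The difficulty is that the singular values of $\Phi'$ may have very different sizes. So each derivative has to be bounded by the singular value that belongs to its own direction.

\begin{proof}[Proof of Lemma~\ref{lma:chart}]
Put $\varepsilon=1/(16q^2)$. Translate and dilate the variables so that the complex ball of radius $\varepsilon r/4$ around $X_0$ becomes the unit ball. The real ball in the lemma then has radius $1/(16q)$. After real orthogonal changes of coordinates in $\R^q$ and $\R^N$, we may assume that $\Phi'(0)$ is diagonal with nonzero entries $s_1\ge\dots\ge s_d>0$. Put $S_j=s_1\cdots s_j=|G_j(0)|$. By \eqref{eq:schwarz}, on the complex unit ball
\begin{equation}\label{eq:minors}
|G_j(X)-G_j(0)|\le\varepsilon S_j\qquad(1\le j\le d).
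\end{equation}
In particular the leading $j\times j$ minor $\Delta_j$ of $\Phi'$ satisfies $|\Delta_j|\ge(1-\varepsilon)S_j$. We set $\Delta_0=S_0=1$.

\proofpart{1}{Directions which preserve the first components}
Let $0\le j<d$, and suppose that the first $j$ coordinates of $\Phi'(X)\xi$ vanish. For $i>j$, the coefficient of $e_1\wedge\dots\wedge e_j\wedge e_i$ in $G_{j+1}(X)(e_1\wedge\dots\wedge e_j\wedge\xi)$ is then $\Delta_j(X)\,(\Phi'(X)\xi)_i$. Therefore
\begin{equation}\label{eq:weak}
|\Phi'(X)\xi|\le\frac{(1+\varepsilon)S_{j+1}}{(1-\varepsilon)S_j}\,|\xi|\le2s_{j+1}|\xi| .
\end{equation}
If the first $d$ coordinates vanish then $\Phi'(X)\xi=0$, since $\Delta_d\neq0$ and the rank of $\Phi'$ is at most $d$.

For $1\le l\le q$ put $j=\min(l-1,d)$. Let $\xi_l(X)$ be the unique vector in $e_l+\vecspan\{e_1,\dots,e_j\}$ for which the first $j$ coordinates of $\Phi'(X)\xi_l(X)$ vanish. By Cramer's rule, the first $j$ coordinates of $\Delta_j\xi_l$ are, up to sign, distinct entries of one row of $G_j(X)$, and these entries vanish at $X=0$. So $\xi_l$ is a holomorphic vector field, real at real points, and \eqref{eq:minors} gives $|\xi_l-e_l|\le2\varepsilon$.

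\proofpart{2}{The chart}
For complex $y$ with $\max|y_l|\le1/(2q)$, define $\chi(y)$ by starting at $0$ and following the flow of $\xi_1$ for time $y_1$, then that of $\xi_2$ for time $y_2$, and so on. The path has length at most $(1+2\varepsilon)/2$, so it stays in the unit ball. The map $\chi$ is holomorphic and real at real points, and $|\chi(y)-y|\le\varepsilon$. For $\max|y_l|\le1/(4q)$, Cauchy's estimate gives
$$|\partial_l\chi-e_l|\le4q\varepsilon=\frac1{4q},\qquad\text{and so}\qquad\norm{\chi'-\mathrm{Id}}_{\mathrm{op}}\le\frac14 .$$

Let $\Psi=\Phi\circ\chi$. For $i\le d$ the flows of the $\xi_l$ with $l>i$ preserve the component $\Phi_i$. Thus $\Psi_i$ depends only on $y_1,\dots,y_i$, and the first $\min(l-1,d)$ coordinates of $\Phi'(\chi)\partial_l\chi$ vanish. By Part 1, $\Psi$ does not depend on $y_l$ for $l>d$, and \eqref{eq:weak} gives $|\partial_l\Psi|\le4s_l$ for $l\le d$ on the polydisc of radius $1/(4q)$. Put $b=1/(8q)$. Another use of Cauchy's estimate shows that on $Q=[-b,b]^d$
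\begin{equation}\label{eq:derivatives}
|\partial_l\Psi|\le4s_l,\qquad|\partial_i\partial_l\Psi|\le\frac4b\min(s_i,s_l).
\end{equation}

The map $\chi$ sends points of $\vecspan\{e_1,\dots,e_d\}$ into this subspace. So on $Q$ the leading $d\times d$ minor of $\Psi'$ is $\Delta_d(\chi)$ times the determinant of a matrix within $\frac14$ of the identity. By the Cauchy--Binet formula,
\begin{equation}\label{eq:jacobian}
\det(\Psi'^\top\Psi')^{1/2}\ge2^{-d-1}S_d\quad\text{on }Q .
\end{equation}

Finally let $X$ be real with $|X|\le b/2=1/(16q)$. As $\varepsilon\le b/2$, the map $y\mapsto X+y-\chi(y)$ sends the real ball of radius $b$ into itself. By Brouwer's theorem $X=\chi(y)$ for some $y$ in that ball. So $\Psi(Q)$ contains the set in the lemma.

\proofpart{3}{Packing}
For each $f\in\Psi(Q)$ choose $y_f\in Q$ with $\Psi(y_f)=f$, and let $T_f$ be the range of $\Psi'(y_f)$. Put $H=\frac{4d}b\operatorname{diag}(s_1,\dots,s_d)$. By \eqref{eq:derivatives} and $\min(s_i,s_l)\le\sqrt{s_is_l}$, Taylor's formula gives
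$$|\Psi(y+h)-\Psi(y)-\Psi'(y)h|\le\frac2b\Big(\sum_i\sqrt{s_i}\,|h_i|\Big)^2\le\frac12\ip{Hh}{h}$$
whenever $y,y+h\in Q$. Let $(C_f)$ be as in Definition~\ref{def:capacity} and put
$$Y_f=\Psi'(y_f)^\top C_f+Hy_f\subset\R^d .$$
Let $v\in Y_f$ and $v'\in Y_{f'}$ come from $z\in C_f$ and $z'\in C_{f'}$, and put $h=y_f-y_{f'}$. Using Taylor's formula at both $y_f$ and $y_{f'}$, and $|z|,|z'|\le1$, we obtain
$$\ip{v-v'}{h}\ge\ip{z-z'}{f-f'}-\ip{Hh}{h}+\ip{Hh}{h}\ge0 .$$
Since $h\ne0$ for $f\ne f'$, the sets $Y_f$ overlap only in null sets. By \eqref{eq:derivatives} they all lie in the box $\{|v_i|\le8ds_i\}$, which has volume $(16d)^dS_d$. By \eqref{eq:jacobian},
$$\vol_d(Y_f)\ge2^{-d-1}S_d\vol_d(P_{T_f}C_f).$$
The factor $S_d$ cancels. Since $\omega_d\ge(2/\sqrt d)^d$, we conclude that
$$\capa(\Psi(Q))\le\frac{2^{d+1}(16d)^d}{\omega_d}\le2\,(16d^{3/2})^d\le(32q^2)^q .$$
This proves the lemma.
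\end{proof}

\end{document}
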